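# Over-Specified Maximum Likelihood Attains the Exact-Specified Minimax Rates in Finite Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known uniform error bounds for the maximum likelihood estimator (MLE) of a mixing measure deteriorate when too many components are fitted. We prove that for a scalar component parameter this deterioration does not occur. If a cell of the parameter space contains $t\ge2$ true atoms, the MLE recovers the mixing measure on that cell at the rate $n^{-1/(4t-2)}$, however many surplus components are fitted. This is the minimax rate when $t$ is known. The bound is nonasymptotic, holds in expectation, and is uniform over the weights and separations of the true atoms. For Gaussian and Poisson mixtures its constant does not depend on the number of fitted components. Hence the nonparametric MLE on a compact interval is minimax rate optimal for mixing measures with $k_*$ atoms in a smaller interval, simultaneously for all $k_*\ge2$. For $t=1$ the risk is of order $n^{-1/2}\log n$, and the logarithm cannot be removed. An argument that uses only the accuracy of the fitted density cannot do better than $n^{-1/(4t)}$. We instead prove an anti-concentration inequality for the fitted atoms, which also determines how many of them a merging cluster receives.

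## 1 Introduction

Finite mixtures describe populations made of several latent groups. The number of groups is rarely known, so one usually fits a generous number of components, or places no limit on it. This paper asks what that practice costs.

Let $\{f(x\mid\gamma):\gamma\in\Gamma\}$ be a family of densities on an arbitrary sample space, where $\Gamma\subset\mathbb R$ is a compact interval. Write $\mathcal G_{\le k}(\Gamma)$ for the probability measures on $\Gamma$ with at most $k$ support points. We observe an i.i.d. sample $X_1,\dots,X_n$ from
$$p_G(x)=\int f(x\mid\gamma)\,dG(\gamma),\qquad G\in\mathcal G_{\le k_*}(\Gamma),$$
and estimate $G$ by
$$\widehat G_n\in\operatorname*{arg\,max}_{H\in\mathcal G_{\le k}(\Gamma)}\ \sum_{i=1}^n\log p_H(X_i),\qquad k_*\le k\le\infty. \tag{1}$$
The case $k=\infty$, in which all probability measures compete, is the nonparametric MLE (NPMLE).

**Related work.** At a fixed $G$, Chen [2], Nguyen [13] and Ho and Nguyen [7] obtained the rate $n^{-1/4}$ for over-specified mixtures, up to logarithms. Weak limits at a fixed $G$ are studied in [9]. Uniform rates are slower, because true atoms can merge. Heinrich and Kahn [6] showed that the minimax rate over $\mathcal G_{\le k_*}(\Gamma)$ is $n^{-1/(4k_*-2)}$. Wu and Yang [18] attained it for Gaussian mixtures by a moment method of order $k_*$.

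Manole and Ho [11] and Le et al. [8] refined the uniform theory of the MLE to single Voronoi cells. The bound of [8], which holds in any dimension, is our starting point. For a cell with $t$ true atoms and $s$ fitted atoms, it controls the $(s+t-1)$-th power of a partial transport error at the rate $(\log n/n)^{1/2}$. This suggests the cell-wise rate $n^{-1/(2(s+t-1))}$, which worsens with each fitted atom. As [8] points out, this reading is heuristic because $s$ is random, and its optimality for single cells is left open there. Separation-dependent bounds for Gaussian mixtures appear in [12].

For the Gaussian NPMLE, Polyanskiy and Wu [15] bounded the number of atoms by $O(\log n)$. Zhang and Volgushev [19] proved that the Gaussian and Poisson NPMLE estimates $p_G$ at the parametric rate, uniformly over $\mathcal G_{\le k_*}(\Gamma)$. Their bound for the mixing measure has a constant that diverges as atoms merge. Their density bound and the moment comparison of [18] together give the uniform rate $n^{-1/(4k_*)}$. To our knowledge this is the best uniform rate available for any $k>k_*$.

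**Why the likelihood equations?** The uniform bounds for the MLE above first control the fitted density and then apply a deterministic inverse inequality. This route cannot reach the minimax rate. Consider the positive and negative parts of
$$2^{1-2t}\sum_{j=0}^{2t}(-1)^j\binom{2t}{j}\delta_{\theta+j\Delta}.$$
They are probability measures with $t+1$ and $t$ atoms. Their Wasserstein distance is at least $\Delta$, while their mixture densities differ by $O(\Delta^{2t})$. With one surplus atom, a density error of order $n^{-1/2}$ is therefore compatible with a parameter error of order $n^{-1/(4t)}$. To do better, one must show that the MLE rarely chooses such a configuration. We do so by bounding the probability that the likelihood equations have a solution of this kind.

**Contributions.**

*1. Sharp rates that depend only on the true atoms.* Theorem 1 gives the deterministic exponent $2t-1$ in place of the random exponent $s+t-1$. For $t\ge2$ the resulting risk bound $n^{-1/(4t-2)}$ has no logarithm and is minimax in each cell. For Gaussian and Poisson mixtures, every compact $\Gamma_0$ in the interior of $\Gamma$ and every $k_*\ge2$, we obtain
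$$\sup_{k_*\le k\le\infty}\ \sup_{G\in\mathcal G_{\le k_*}(\Gamma_0)}\mathbb E_G\,W_1(\widehat G_n,G)\le C\,n^{-1/(4k_*-2)}. \tag{2}$$
No order selection, penalty or merging of atoms is needed. The only price of over-specification is a factor $\log n$ in the expected error at isolated atoms, and Theorem 3 shows that this price is paid.

*2. The configuration of the fitted atoms.* Theorem 2 shows that an interval of radius $\rho$ receives more fitted atoms than the data can resolve there with probability $O(\rho+n^{-1/3})$. As a result, the weight of the MLE outside its $k_*$ heaviest atoms is $O_P(n^{-1/2})$, uniformly in $G$. We also compute the number of fitted atoms in a merging cluster.

**Paper organization.** Section 2 gives the assumptions and two preliminary estimates. Section 3 states the results, and Section 4 proves Theorems 1 and 2. Section 5 discusses what remains open. The appendices contain the other proofs.

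## 2 Preliminaries

**Notation.** After an affine change of parameter we take $\Gamma=[0,1]$. We write $\mathcal S(H)$ for the support of $H$, $H|_V$ for its restriction to $V$, and $H(\phi)=\int\phi\,dH$. For a function $g$ and a linear functional $\nu$, the product $g\nu$ is the functional $\phi\mapsto\nu(g\phi)$. We set $r=2k_*$ and let $\|\cdot\|_*$ be the dual norm of $C^r(\Gamma)$. For a polynomial $Q$, $\|Q\|_{\rm c}$ is the sum of the absolute values of its coefficients.

*Divided differences.* Let $Y=(y_0,\dots,y_{m-1})$ be a list of points of $\Gamma$, with repetitions allowed. Put $\omega_Y(\gamma)=\prod_j(\gamma-y_j)$ and let $\phi[Y]$ be the divided difference of $\phi$ at $Y$. We use Newton's formula and the mean value bounds [3]:
$$\phi=I_Y\phi+\omega_Y\,\phi[Y,\cdot],\qquad I_Y\phi=\sum_{j<m}\phi[y_0,\dots,y_j]\,\omega_{(y_0,\dots,y_{j-1})}, \tag{3}$$
$$|\phi[Y]|\le\frac{\|\phi^{(m-1)}\|_\infty}{(m-1)!},\qquad \frac{\|\partial^i\phi[Y,\cdot]\|_\infty}{i!}\le\frac{\|\phi^{(m+i)}\|_\infty}{(m+i)!}. \tag{4}$$

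### 2.1 Cells and Partial Optimal Transport

Following [8], for finite measures $H$ and $H'$ we set
$$\mathsf{POT}_p^p(H,H')=\inf W_p^p(\mu,\mu')+|H(\Gamma)-H'(\Gamma)|.$$
The infimum is over $\mu\le H$ and $\mu'\le H'$ of common mass $H(\Gamma)\wedge H'(\Gamma)$. For equal masses, $\mathsf{POT}_p=W_p$. For masses at most one and $p\le p'$, Hölder's inequality gives
$$\mathsf{POT}_p^p\le 1\wedge 2\,\mathsf{POT}_{p'}^p. \tag{5}$$

An interval $V\subseteq\Gamma$ is a **$\delta$-cell** of $G$ if both of its endpoints are at distance at least $\delta$ from $\mathcal S(G)$. Nothing is assumed about the weights of the atoms or the gaps between them.

Suppose the atoms are at distance at least $\delta$ from the ends of $\Gamma$. Then $\Gamma$ itself is a $\delta$-cell. By the pigeonhole principle, any Voronoi cell becomes a $\delta/(2k_*)$-cell after each endpoint is moved outward by at most $\delta$, as in the extended cells of [8].

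### 2.2 Density Estimation Rate and the Likelihood Equations

Put $F_j(x)=\sup_\gamma|\partial_\gamma^jf(x\mid\gamma)|/j!$ and $\Lambda_{j,p}=\sup_G\|F_j/p_G\|_{L^p(\mathbb P_G)}$.

**Assumption (A)** *(Smoothness).* The function $f(x\mid\cdot)$ is positive and infinitely differentiable, and $\Lambda_{j,p}<\infty$ for all $j\ge0$ and $1\le p<\infty$.

**Assumption (B)** *(Identifiability).* For every $m$, if $\nu\in C^m(\Gamma)^*$ satisfies $\nu(f(x\mid\cdot))=0$ for almost every $x$, then $\nu=0$.

**Assumption (C)** *(Growth).* For all $j$, $\Lambda_{j,2}\le C^{j+1}/\sqrt{j!}$ and $\Lambda_{j,p}\le C_p^{j+1}$ for each $p$. Moreover, $\gamma^j$ has an unbiased estimator $g_j(X)$ with $\sup_\gamma(\mathbb E_\gamma g_j^2)^{1/2}\le C^{j+1}\sqrt{j!}$.

Assumptions (A) and (B) are in force throughout. The upper bounds hold in each of two regimes.

- **Regime I:** $k<\infty$, and constants may depend on $k$.
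- **Regime II:** (C) holds, $k\le\infty$, and constants do not depend on $k$.

Unless stated otherwise, constants depend in addition only on the family, $k_*$ and $\delta$. In particular they do not depend on $G$ or $n$.

**Example 1.** The logistic and Student location families satisfy (A) and (B). The Gaussian location family, and the Poisson family with means in a compact subinterval of $(0,\infty)$, satisfy (A), (B) and (C). See Appendix D.

The upper bounds use only two properties of $\widehat G_n\in\mathcal G_{\le k}(\Gamma)$.

- **(M1)** Its likelihood is at least that of $G$.
- **(M2)** The function $\gamma\mapsto\sum_if(X_i\mid\gamma)/p_{\widehat G_n}(X_i)$ is constant on $\mathcal S(\widehat G_n)$, and its derivative vanishes at interior support points.

For finite $k$, (M2) follows by varying the weights and atoms. For $k=\infty$, the function in (M2) attains its maximum at every support point [10]. The upper bounds therefore also cover every stationary point of the likelihood that satisfies (M1).

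Define the random functions
$$S_i(\gamma)=\frac{f(X_i\mid\gamma)}{p_G(X_i)}-1,\qquad Z_n=\frac1{\sqrt n}\sum_{i}S_i,\qquad D_n=\frac1{\sqrt n}\sum_i\frac{p_G(X_i)}{p_{\widehat G_n}(X_i)}\,S_i .$$
Property (M2) holds with $D_n$ in place of the function displayed there. Let $S$ be a generic copy of $S_1$. For a functional $\nu$ and a probability measure $H$, put
$$\|\nu\|_G^2=\mathbb E\,\nu(S)^2,\qquad K\nu=\mathbb E[\nu(S)\,S],\qquad \nu_H=\sqrt n\,(H-G),\qquad \widehat\nu=\nu_{\widehat G_n}.$$
Note that $\|H-G\|_G^2=\chi^2(p_H,p_G)$.

Let $Y_G=(y_0,\dots,y_{r-1})$ list every atom of $G$ a positive even number of times. Let $\mathcal C_G$ be the convex cone of functionals
$$\nu(\phi)=\sum_{j=1}^{r-1}a_j\,\phi[y_0,\dots,y_j]+\int\phi[Y_G,\theta]\,d\mu(\theta), \tag{6}$$
where $a_j\in\mathbb R$ and $\mu$ is a finite nonnegative measure. By (3), it contains every $\nu_H$, with $\mu=\sqrt n\,\omega_{Y_G}H$.

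**Proposition 1.** *For all $G\in\mathcal G_{\le k_*}(\Gamma)$ and $\nu\in\mathcal C_G$, we have $\|\nu\|_*\le C\|\nu\|_G$.*

Let $N_n=k$ in Regime I and $N_n=\lceil\sqrt{\log n}\rceil$ in Regime II. Put $J=4N_n+r$, $\sigma_j=(j!)^{-1/2}$, and
$$\|\phi\|_J=\max_{0\le j\le J}\frac{\|\phi^{(j)}\|_\infty}{j!\,A^j\sigma_j},\qquad L=1\vee\|Z_n\|_J,$$
where $A\ge1$ is a sufficiently large constant. Thus $\|\phi\|_{C^r}\le C\|\phi\|_J$. A divided difference of order $j\le J$ is at most $A^j\sigma_j\|\phi\|_J$ in absolute value.

**Proposition 2.** *We have $\mathbb E\|S\|_J^2\le C$. For $m\le n$ and $M>0$,*
$$\mathbb P\Big(\big\|n^{-1/2}\textstyle\sum_{i\le m}S_i\big\|_J>M\Big)\le Ce^{-cM^2}+C/n. \tag{7}$$
*There is an event $E_n$ with $\mathbb P(E_n^c)\le C/n$ on which $L\le\log n$ and, for every probability measure $\widehat G_n$ satisfying (M1),*
$$\|\widehat\nu\|_*\le C_1L,\qquad \|D_n-Z_n+K\widehat\nu\|_J\le n^{-1/3}. \tag{8}$$

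In particular $\mathbb E[L^2\mathbf 1_{E_n}]\le C$, and $\|D_n\|_J\le CL$ on $E_n$. Both propositions are proved in Appendix C. For Gaussian and Poisson mixtures, the parametric density rate implied by (8) is due to [19].

## 3 Uniform Bounds for the Over-Specified MLE

### 3.1 Uniform Upper Bound

**Theorem 1.** *Let $G\in\mathcal G_{\le k_*}(\Gamma)$, and let $V$ be a $\delta$-cell containing at most $t$ atoms of $G$, where $1\le t\le k_*$. For all $n\ge2$ and $u>0$,*
$$\mathbb P_G\Big(\mathsf{POT}_{2t-1}^{2t-1}\big(\widehat G_n|_V,\,G|_V\big)>\frac u{\sqrt n}\Big)\le\frac Cu. \tag{9}$$
*Consequently,*
$$\mathbb E_G\,\mathsf{POT}_{2t-1}\big(\widehat G_n|_V,\,G|_V\big)\le\begin{cases}C\,n^{-1/(4t-2)},&t\ge2,\\ C\,n^{-1/2}\log n,&t=1.\end{cases} \tag{10}$$

*(i) Local rates.* The exponent depends neither on $k$ nor on the other cells. For example, a cell with two true atoms is estimated at the rate $n^{-1/6}$, even if ten surplus components are available. Inverse inequalities give at best $n^{-1/8}$.

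*(ii) Global rates.* Taking $V=\Gamma$ and $t=k_*$ in Regime II gives (2), and the same bound for the larger distance $W_{2k_*-1}$.

The proof rests on a bound for the positions of the fitted atoms. For a $\delta$-cell $V$ define
$$h_j=\min_{P\text{ monic},\ \deg P=j}\int_VP^2\,dG,\qquad s_n(G,V)=\min\{j\ge0:\ h_j\le n^{-1/2}\}.$$
If $V$ contains $t$ atoms of $G$, then $h_t=0$ and so $s_n(G,V)\le t$. One may think of $s_n(G,V)$ as the number of atoms in $V$ that $n$ observations can detect.

**Theorem 2.** *Let $V$ be a $\delta$-cell of $G\in\mathcal G_{\le k_*}(\Gamma)$, and let $\theta\in V$ be at distance at least $\delta$ from the endpoints of $V$. For every $\rho>0$,*
$$\mathbb P_G\Big(\big|\mathcal S(\widehat G_n)\cap[\theta-\rho,\theta+\rho]\big|>s_n(G,V)\Big)\le C\,(\rho+n^{-1/3}).$$

We record two consequences, proved in Appendix A.2.

**Corollary 1.** *Let the atoms of $G\in\mathcal G_{\le k_*}(\Gamma)$ lie in $[\delta,1-\delta]$. For every $\alpha>0$, with probability at least $1-\alpha$, the weight of $\widehat G_n$ outside its $k_*$ heaviest atoms is at most $C_\alpha n^{-1/2}$.*

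Keeping the $k_*$ heaviest atoms and renormalizing thus changes $\widehat G_n$ by $O_P(n^{-1/2})$ in total variation. The result lies in $\mathcal G_{\le k_*}(\Gamma)$ and has $L^1$ density error $O_P(n^{-1/2})$. Any $L^1$ inverse inequality for the exact-specified model, including a separation-dependent one, can therefore be applied to the over-specified MLE.

**Corollary 2.** *Let $V$ be a $\delta$-cell of each $G_n\in\mathcal G_{\le k_*}(\Gamma)$. Suppose that $G_n|_V=\sum_{l=1}^t\pi_l\delta_{\theta+n^{-a}u_l}$, with fixed $\pi_l>0$, fixed distinct $u_l$, and $a>0$ such that $1/(4a)$ is not an integer. With $\mathbb P_{G_n}$-probability tending to one, exactly*
$$\min\{t,\lceil1/(4a)\rceil\}$$
*fitted atoms lie within $1/\log n$ of $\theta$.*

### 3.2 Lower Bounds

The first lower bound is the moment-matching construction of [6, 18], placed in one cell.

**Proposition 3.** *Let $V$ be a $2\delta$-cell of $G_0\in\mathcal G_{\le k_*-t+1}(\Gamma)$ containing exactly one atom $\theta$. Let $\mathcal N$ consist of the measures obtained from $G_0$ by dividing the weight of $\theta$ among $t$ atoms within $\delta$ of $\theta$. Then*
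$$\inf_{\check G_n}\sup_{G\in\mathcal N}\mathbb E_G\,\mathsf{POT}_1\big(\check G_n|_V,\,G|_V\big)\ge c(G_0)\,n^{-1/(4t-2)}.$$

For $t\ge2$, the rate in (10) therefore cannot be improved, even by an estimator that knows $t$ and the whole of $G$ outside $V$. For $t=1$, the logarithm is a property of the MLE.

**Theorem 3.** *Fix $G$ with exactly $k_*$ atoms, all interior to $\Gamma$, and let $k_*<k\le\infty$. Under (A) and (B) there is $c=c(G)>0$ such that, for all large $n$,*
$$\mathbb P_G\big(W_1(\widehat G_n,G)>u/\sqrt n\big)\ge c/u\qquad\text{for }1\le u\le n^{c}.$$
*Hence, in either regime, $\mathbb E_GW_1(\widehat G_n,G)\asymp n^{-1/2}\log n$, with constants depending on $G$.*

Both results are proved in Appendix B.

## 4 Proof of Theorems 1 and 2

We use two lemmas, proved in Appendices A.1 and D. The first shows that surplus atoms do harm only when they come close to the true ones.

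**Lemma 1.** *Let $H$ and $H'$ be finite measures on $\Gamma$. Suppose $H'$ has at most $t$ support points, one of which is $\theta$, and put $\mathfrak m=\max_{0\le j\le2t}|(H-H')(\gamma^j)|$.*

*(a) $\mathsf{POT}_{2t}^{2t}(H,H')\le C_t\,\mathfrak m$.*

*(b) If $0<\rho\le1$ and $H$ has at most $t$ support points in $[\theta-\rho,\theta+\rho]$, then $\mathsf{POT}_{2t-1}^{2t-1}(H,H')\le C_t\,\mathfrak m/\rho$.*

**Lemma 2.** *Let $\xi_i\in\mathbb R^q$ be i.i.d. and centered, with covariance at least $\lambda^2I$ and $\mathbb E|\xi_1|^3\le B^3$. If $n/3\le m\le n$ and $\epsilon\ge3\sqrt q\,B^3/(\lambda^2\sqrt n)$, then*
$$\sup_y\mathbb P\Big(\big|n^{-1/2}\textstyle\sum_{i\le m}\xi_i-y\big|_\infty\le\epsilon\Big)\le(C\epsilon/\lambda)^q$$
*with an absolute constant $C$. Moreover, for $1\le q\le J$ and any $y_0,\dots,y_q\in\Gamma$, the vector $(S[y_0,\dots,y_j]/\sigma_j)_{j=1}^q$ satisfies these hypotheses with $\lambda=C^{-q}$ and $B=C^qn^{1/100}$.*

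Let $\mathsf C(\rho)$ be the event in Theorem 2. Since $L\ge1$ and $\mathbb P(E_n^c)\le C/n$, that theorem follows from a weighted version.

**Proposition 4.** $\ \mathbb E\big[L^2\,\mathbf 1_{E_n\cap\mathsf C(\rho)}\big]\le C(\rho+n^{-1/3})$.

The proof has four steps.

- **Step 1:** We encode the atoms of a candidate fit by the coefficients of the polynomial that vanishes on them. In these coordinates the plausible fits lie in a convex body, however the true atoms collide. The crowded fits lie in a slab of relative width $O(\rho)$.
- **Step 2:** We divide the crowded fits into about $\rho\,\eta^{-q}$ classes of diameter $\eta$, where $q$ is the number of free parameters.
- **Step 3:** There are $q$ likelihood equations, so each class contains a solution with probability at most about $\eta^q$.
- **Step 4:** In Regime II, we rule out fits with more than $N_n$ atoms.

Steps 2 and 3 are a quantitative form of Bulinskaya's lemma on zeros of random fields [1]. The pairing of nets with small-ball bounds is familiar from random matrix theory [17].

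*Proof of Proposition 4.* Put $\eta=n^{-1/3}$ and $s=s_n(G,V)$. Since $\mathbb E[L^2\mathbf 1_{E_n}]\le C$ and $\mathsf C(\rho)$ increases with $\rho$, we may assume that $n$ is large and $\eta\le\rho\le\delta/2$.

Fix $1\le N\le N_n$, a subset of the two endpoints of $\Gamma$, and $M\in\{1,2,4,\dots\}$ with $M\le2\log n$. Below, $C$ depends on neither $N$ nor $M$. Both $C^N$ and $1/\sigma_N$ are $n^{o(1)}$.

Let $\mathcal B$ be the set of probability measures $H$ such that:

- $H$ has exactly $N$ support points, and those on the boundary of $\Gamma$ form the chosen subset;
- $\|\nu_H\|_*\le C_1M$;
- more than $s$ atoms of $H$ lie in $[\theta-\rho,\theta+\rho]$.

We may assume $\mathcal B$ is nonempty. Let $N'\ge1$ be the number of interior atoms of its members, and put $q=N+N'-1$.

**Step 1: the slab.** Let $Q_H$ be the monic polynomial of degree $N$ that vanishes on $\mathcal S(H)$. These polynomials lie in an affine space of dimension $N'$. Its direction space $\mathcal L$ consists of the polynomials of degree less than $N$ that vanish at the chosen endpoints. Introduce the norm
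$$|||Q|||=\|Q\|_{\rm c}+M^{-1}\sqrt n\,\|QG\|_* .$$
Since $Q_HH=0$, we have $\sqrt n\,Q_HG=-Q_H\nu_H$. Also, $Q_H$ has at least $s+1$ zeros within $\rho$ of $\theta$. Therefore
$$|||Q_H|||\le C^N,\qquad \max_{j\le s}|Q_H^{(j)}(\theta)|\le C^N\rho\qquad(H\in\mathcal B). \tag{11}$$
We claim that some $R\in\mathcal L$ satisfies
$$|||R|||\le C^N,\qquad \max_{j\le s}|R^{(j)}(\theta)|\ge C^{-N}. \tag{12}$$

Let $P$ be the monic polynomial of degree $s$ that attains $h_s$. It is orthogonal in $L^2(G|_V)$ to all polynomials of lower degree, and its zeros form a list $Y$ of points of $V$. By (3),
$$\int_VP\phi\,dG=\int_VP^2\,\phi[Y,\cdot]\,dG .$$
Hence $\sqrt n\,\|P\,G|_V\|_*\le C\sqrt n\,h_s\le C$.

Fix $H_0\in\mathcal B$ and write $Q_{H_0}=UW$, where the monic factor $U$ collects all zeros within $\delta/2$ of $\theta$. Set $R=PW$. Since $\deg U>s$ and the chosen endpoints are zeros of $W$, we have $R\in\mathcal L$.

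Let $\chi$ be a smooth cutoff that equals $0$ on $V$ and $1$ at distance at least $\delta$ from $V$. Then
$$RG=W\cdot P\,G|_V+\frac{\chi P}{U}\cdot Q_{H_0}G .$$
The zeros of $U$ are at distance at least $\delta/2$ from $\Gamma\setminus V$. So $W$ and $\chi P/U$ have $C^r$ norms at most $C^N$, which gives the first bound in (12).

The zeros of $W$ are at distance at least $\delta/2$ from $\theta$. So the derivatives of $1/W$ at $\theta$ of order at most $s$ are bounded by $C^N$. Leibniz's rule applied to $s!=(R/W)^{(s)}(\theta)$ gives the second bound in (12).

**Step 2: the classes.** Choose $j\le s$ with $|R^{(j)}(\theta)|\ge C^{-N}$. By (11) and (12), each $H\in\mathcal B$ satisfies
$$Q_H-Q_{H_0}=\alpha R+Q^\circ,\qquad|\alpha|\le C^N\rho,\qquad|||Q^\circ|||\le C^N,$$
where $Q^\circ$ lies in the $(N'-1)$-dimensional space $\{Q\in\mathcal L:Q^{(j)}(\theta)=0\}$. The volumetric covering bound holds in every norm. Since $\eta\le\rho$, the polynomials $Q_H$ can therefore be divided into at most $\rho\,(C^N/\eta)^{N'}$ sets of $|||\cdot|||$-diameter at most $\eta$.

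For $1\le i<N$ we have $|\nu_H(\gamma^i)|\le C^NM$. Since $\eta\le\sigma_N$, the range of $\sigma_i\nu_H(\gamma^i)$ can be divided into at most $C^NM\sigma_i/\eta$ intervals of length $\eta$. Together these divisions give a deterministic partition of $\mathcal B$ into at most
$$\rho\,(C^NM/\eta)^{q}\prod_{i<N}\sigma_i \tag{13}$$
classes.

Let $H$ and $H'$ belong to the same class, and let $Y$ list the atoms of $H$. For a function $\phi$, write $\phi=I_Y\phi+Q_H\psi$ as in (3). Using $Q_HH=Q_{H'}H'=0$, we get
$$(\nu_H-\nu_{H'})(\phi)=(\nu_H-\nu_{H'})(I_Y\phi)-\sqrt n\,G\big((Q_H-Q_{H'})\psi\big)-\nu_{H'}\big((Q_H-Q_{H'})\psi\big).$$
The $j$-th term of $I_Y\phi$ contributes at most $A^j\sigma_j\|\phi\|_J\cdot2^j\eta/\sigma_j$, because $\sigma_i$ is nonincreasing and both functionals annihilate constants. By (4), $\|\psi\|_{C^r}\le C^N\|\phi\|_J$. So each of the last two terms is at most $C^NM\eta\|\phi\|_J$. Taking $\phi=S$ and using $\mathbb E\|S\|_J^2\le C$, we obtain
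$$\|K\nu_H-K\nu_{H'}\|_J\le C^NM\eta. \tag{14}$$

**Step 3: the probability of one class.** For $H\in\mathcal B$, let $Y^+_H$ list the interior atoms twice and the boundary atoms once. This list has $q+1$ entries. Write $\omega_H=\omega_{Y_H^+}=Q_H^2/b$, where $b$ is the monic polynomial whose zeros are the chosen endpoints. Within a class,
$$\|\omega_H-\omega_{H'}\|_{\rm c}=\|(Q_H-Q_{H'})(Q_H/b+Q_{H'}/b)\|_{\rm c}\le C^N\eta.$$

Fix a representative $H'$ of a class, with $Y^+_{H'}=(y_0,\dots,y_q)$. Suppose that $E_n$ holds, that $M/2<L\le M$, and that $\widehat G_n=H$ lies in this class. By (M2) and (3),
$$D_n=c_0+\omega_H\psi,\qquad\psi=D_n[Y_H^+,\cdot],$$
for a constant $c_0$. For $1\le j\le q$, the divided difference of $c_0+\omega_{H'}\psi$ at $y_0,\dots,y_j$ vanishes. Hence, by (4) and Leibniz's rule,
$$\big|D_n[y_0,\dots,y_j]\big|=\big|\big((\omega_H-\omega_{H'})\psi\big)[y_0,\dots,y_j]\big|\le C^N\eta\,\sigma_q\|D_n\|_J\le C^NM\eta\,\sigma_j .$$
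Only derivatives of $D_n$ of order at most $2q+1\le J$ are used here. Combining this with (8) and (14) gives
$$\big|(Z_n-K\nu_{H'})[y_0,\dots,y_j]\big|\le C^NM\eta\,\sigma_j,\qquad1\le j\le q. \tag{15}$$

In (15), only $Z_n$ is random. If $M\ge2$, then $\|Z_n\|_J>M/2$, so one of the two halves of the sample contributes a term of norm greater than $M/4$ to $Z_n$. We bound the probability of this by (7), condition on that half, and apply Lemma 2 to the other half. If $M=1$, we apply Lemma 2 directly. The lemma applies because its lower limit on $\epsilon$ is $n^{-0.47+o(1)}\le\eta$. In both cases the event under consideration has probability at most
$$C\big(e^{-cM^2}+1/n\big)(C^NM\eta)^q.$$

Multiply this by (13) and by $L^2\le M^2$. The powers of $\eta$ cancel, and $q\le2N$. Summing over the endpoint subsets, $M$ and $N$, we find that fits with at most $N_n$ atoms contribute at most
$$\rho\sum_{N\le N_n}C^{N^2}\prod_{i<N}\sigma_i\ \sum_{M}M^{4N+2}\big(e^{-cM^2}+1/n\big)$$
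to the expectation. The inner sum is at most $C^{N^2}$, since $(2\log n)^{4N_n+3}=n^{o(1)}$. Also $\prod_{i<N}\sigma_i\le C\exp(-cN^2\log N)$. The total is thus at most $C\rho$. This completes the proof in Regime I.

**Step 4: many atoms.** In Regime II put $N=N_n$ and $m=\lfloor N/3\rfloor$. Suppose that $E_n$ holds and that $\widehat G_n$ has more than $N$ support points. Note that $L\le\log n\le C^N$. Define
$$\Pi\phi=\Big(\frac{\phi^{(j)}(0)}{j!\,\sigma_j}\Big)_{j=1}^{2m}\in\mathbb R^{2m}.$$
Let $Y$ list $3m$ distinct support points. Then $D_n=c_0+\omega_YD_n[Y,\cdot]$. Since $\sigma_{3m}\le\sigma_j\sigma_m$ for $j\le2m$, (4) gives $|\Pi D_n|\le C^N\sigma_m$.

Next, expand $S$ at $0$ up to degree $m-1$. For large $n$ we have $m\ge r$, and the remainder has $C^r$ norm at most $C^N\sigma_m\|S\|_J$. So $\Pi K\widehat\nu$ lies within $C^N\sigma_m$ of the deterministic space spanned by the $m$ vectors $\mathbb E[S^{(i)}(0)\,\Pi S]$, $0\le i<m$. By (8) and $\eta\le\sigma_m$, the same is true of $\Pi Z_n$.

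Project onto an $m$-dimensional subspace orthogonal to these vectors, and apply Lemma 2 with all nodes at $0$. The probability of our event is at most
$$(C^N\sigma_m)^m\le\exp(-cN^2\log N)\le1/n$$
for large $n$. Its contribution to the expectation is at most $(\log n)^2/n$. ∎

*Proof of Theorem 1.* Choose smooth functions $\chi$ and $\chi_1$, with $C^r$ norms at most $C$, such that $|\mathbf 1_V-\chi|\le\chi_1$ and $\chi_1$ vanishes at distance at least $\delta$ from the endpoints of $V$. Then $G(\chi_1)=0$. So on $E_n$, for $j\le2t$,
$$\Big|\int_V\gamma^j\,d(\widehat G_n-G)\Big|\le\big|(\widehat G_n-G)(\chi\gamma^j)\big|+(\widehat G_n-G)(\chi_1)\le\frac{CL}{\sqrt n}. \tag{16}$$

Put $T=\sqrt n\,\mathsf{POT}^{2t-1}_{2t-1}(\widehat G_n|_V,G|_V)$. By (5), $T\le\sqrt n$. We may therefore assume that $n$ is large and $1\le u\le\sqrt n$, so that $\mathbb P(E_n^c)\le C/u$.

If $V$ contains no true atom, then $T\le CL$ on $E_n$, and (9) follows from Markov's inequality. Otherwise let $\theta$ be a true atom in $V$. Lemma 1(a), (5) and (16) give $T\le Cn^{1/4}\log n$ on $E_n$. It remains to treat $u\le n^{1/3}$.

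By Lemma 1(b) and (16), there is $C_2$ with the following property. If $\rho_M=C_2M/u\le1$, then
$$E_n\cap\{L\le M,\ T>u\}\subseteq\mathsf C(\rho_M).$$
Here we used $s_n(G,V)\le t$. Proposition 4 now gives
$$\mathbb P\big(E_n,\ M/2<L\le M,\ T>u\big)\le CM^{-2}\big(\rho_M+n^{-1/3}\big)\le\frac C{Mu}.$$
When $\rho_M>1$, the same bound follows from $\mathbb E[L^2\mathbf 1_{E_n}]\le C$. Summing over dyadic $M$ proves (9).

Integrating (9) gives $\mathbb E\,T^{1/(2t-1)}\le C$ for $t\ge2$. Since $T\le\sqrt n$, it also gives $\mathbb E\,T\le C\log n$. This proves (10). ∎

## 5 Conclusion

For mixtures with a scalar parameter, the rate of the MLE in a cell is set by the true atoms in that cell. Surplus components could slow it down, but they rarely come close enough to do so. Over-specification leaves the minimax exponent unchanged and costs exactly one logarithm in expectation at isolated atoms.

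Three questions are not settled here. First, unlike [8], we do not treat vector parameters. Step 1 describes a finite set of atoms by one polynomial, and this has no direct analogue in higher dimension. Second, the true atoms in the cell must stay away from the ends of $\Gamma$. This condition is used in (12), and one can ensure it by fitting on a slightly larger interval. Third, our upper bounds for the NPMLE need Assumption (C), and we do not know whether (A) and (B) suffice.

## Appendix A. Transport Bounds and Applications

### A.1 Proof of Lemma 1

We first prove a variant of Rio's comparison of Wasserstein and Zolotarev distances [16]. For an integer $p\ge1$,
$$\text{if }\ |(H-H')(\phi)|\le\zeta\|\phi\|_{C^p}\ \text{ for all }\phi,\quad\text{then}\quad\mathsf{POT}_p^p(H,H')\le C_{p,t}\,\zeta. \tag{17}$$

The masses differ by at most $\zeta$. Add the missing mass at $\theta$ to the lighter measure, which at most doubles $\zeta$. Removing that mass from a coupling of the new measures leaves an admissible partial coupling of the old ones. So we may assume the masses are equal. By mollification, the hypothesis extends, up to a constant, to functions whose $(p-1)$-th derivative is Lipschitz.

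Let $u_1<u_2<\cdots$ be the atoms of $H'$. Put $g_l=u_{l+1}-u_l$ and $d(\gamma)=\operatorname{dist}(\gamma,\mathcal S(H'))$. Define $\phi_0=(\gamma-u_l)^p(u_{l+1}-\gamma)^p/g_l^p$ on $[u_l,u_{l+1}]$, and $\phi_0=d^p$ elsewhere. Its derivatives up to order $p-1$ are Lipschitz with constants independent of the gaps. Also $\phi_0\ge2^{-p}d^p$ and $H'(\phi_0)=0$. Hence $H(d^p)\le C\zeta$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $\phi_l(\gamma)=\chi((\gamma-u_l)/g_l)$. Move each $\gamma\in[u_l,u_{l+1}]$ to $u_{l+1}$ with probability $\phi_l(\gamma)$, and to $u_l$ otherwise. Move all other points to the nearest atom of $H'$. No point travels more than $2d(\gamma)$, so this transports $H$ to a measure $H^\circ$ at cost at most $C\zeta$.

The monotone coupling of $H^\circ$ and $H'$ moves mass $|(H-H')(\phi_l)|\le C\zeta g_l^{-p}$ across the $l$-th gap. There are fewer than $t$ gaps, so its cost is also at most $C\zeta$. This proves (17).

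We now use interpolation with a signed remainder, as in [18]. Let $Y$ be a list of $2t$ points that contains $\mathcal S(H')$ and satisfies $\omega_Y\ge0$ on $\mathcal S(H)$. Then $H(|\omega_Y|)=(H-H')(\omega_Y)\le C\mathfrak m$. By (3),
$$|(H-H')(\phi)|\le C\mathfrak m\Big(\|\phi\|_{C^{2t-1}}+\sup_{y\in\mathcal S(H)\setminus Y}|\phi[Y,y]|\Big). \tag{18}$$

For (a), let $Y$ list each atom of $H'$ a positive even number of times. Then apply (4) and (17).

For (b), the recursion for divided differences, applied to the two extreme nodes, gives
$$|\phi[Y,y]|\le C\|\phi\|_{C^{2t-1}}\big/\operatorname{diam}(Y\cup\{y\}).$$
By (17) and (18), it suffices to choose $Y$ so that this diameter is at least $\rho$ for all $y\in\mathcal S(H)\setminus Y$. If $H'$ has an atom outside $[\theta-\rho,\theta+\rho]$, the list from (a) works.

Otherwise, let $Y$ consist of the atoms of $H'$ and the support points of $H$ in that interval, padded to length $2t$ with copies of $\theta$. Every other support point of $H$ lies outside the interval. There $\omega_Y>0$, because its degree is even, and the diameter is at least $\rho$. ∎

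### A.2 Proofs of the Corollaries

*Proof of Corollary 1.* Let $C(\delta)$ be the constant in Theorem 2. Set $\delta_0=\delta$. Choose $\delta_{i+1}$ so small that $\rho_i=4k_*\delta_{i+1}$ satisfies $\rho_i\le\delta_i$ and $k_*C(\delta_i)\rho_i\le\alpha/2$.

There are fewer than $k_*$ gaps between consecutive atoms of $G$. So for some $0\le i<k_*$, no gap has length in $(2\delta_{i+1},2\delta_i]$. Cutting at the gaps longer than $2\delta_i$ gives clusters of diameter at most $\rho_i/2$. The $\delta_i$-neighborhood of each cluster is a $\delta_i$-cell.

Apply Theorem 2 with radius $\rho_i$ at one atom of each cluster. With probability at least $1-\alpha/2-C_\alpha n^{-1/3}$, at most $k_*$ fitted atoms lie within $\rho_i/2$ of $\mathcal S(G)$. On $E_n$, the remaining weight is at most
$$(2/\rho_i)^r\,(\widehat G_n-G)(\omega_{Y_G})\le C_\alpha Ln^{-1/2}.$$
Now (7) gives the claim for large $n$. Enlarging $C_\alpha$ covers the remaining $n$. ∎

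*Proof of Corollary 2.* For $j<t$ we have $h_j=c_jn^{-2aj}$ with $c_j>0$. So for large $n$, $s=s_n(G_n,V)$ equals the stated number. By Theorem 2, with probability tending to one, at most $s$ fitted atoms lie within $1/\log n$ of $\theta$.

Suppose there are fewer than $s$. Let $U$ be a monic polynomial of degree $s-1$, with zeros in $\Gamma$, that vanishes on them. Let $\chi\ge0$ be supported within $1/\log n$ of $\theta$ and equal to $1$ on $\mathcal S(G_n|_V)$, with $\|\chi\|_{C^r}\le C(\log n)^r$. On $E_n$,
$$h_{s-1}\le(G_n-\widehat G_n)(\chi U^2)\le C(\log n)^{r+1}n^{-1/2}.$$
This fails for large $n$, because $2a(s-1)<1/2$. ∎

## Appendix B. Proofs of the Lower Bounds

*Proof of Proposition 3.* Let $\pi$ be the weight of $\theta$ and let $\Delta=c\,n^{-1/(4t-2)}$. Define $G_+$ and $G_-$ by replacing $\pi\delta_\theta$ with the positive and negative parts of
$$\pi\,2^{2-2t}\sum_{j=0}^{2t-1}(-1)^j\binom{2t-1}j\delta_{\theta+j\Delta}.$$
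By (A), $\chi^2(p_{G_+},p_{G_-})\le C\Delta^{4t-2}$. For small $c$, both measures lie in $\mathcal N$, and their $n$-sample laws are within $1/2$ in total variation.

Let $\phi=\operatorname{dist}(\cdot,\mathcal S(G_-))$, which is $1$-Lipschitz and bounded by one. The values of $\int_V\phi\,dG_\pm$ differ by $\pi\Delta$. For any estimator,
$$\Big|\int_V\phi\,d(\check G_n-G_\pm)\Big|\le\mathsf{POT}_1(\check G_n|_V,G_\pm|_V).$$
Le Cam's two-point bound completes the proof. ∎

*Proof of Theorem 3.* Constants may now depend on $G$. The proof of Proposition 2 does not use the number of fitted atoms, so we may apply it to the NPMLE with the fixed value $J=r+4$. Write $Y=Y_G$ and $\omega=\omega_Y$, and fix a true atom $\theta_0$. Let $\mathbb B=\{\phi\in C^J(\Gamma):G(\phi)=0\}$.

**Step 1: a limit problem.** For $z\in\mathbb B$, maximize $\nu(z)-\frac12\|\nu\|_G^2$ over $\mathcal C_G$. Proposition 1, weak compactness and strict concavity give a unique maximizer $\nu_z$, and $\|\nu_z\|_*\le C\|z\|_J$. With $D_z=z-K\nu_z$, it is characterized by
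$$(\nu-\nu_z)(D_z)\le0\qquad\text{for all }\nu\in\mathcal C_G. \tag{19}$$
Adding two such inequalities gives
$$\|\nu_z-\nu_{z'}\|_G^2\le(\nu_z-\nu_{z'})(z-z').$$
So $z\mapsto D_z\in\mathbb B$ is continuous. Along a direction $K\tau$, with $\tau\in C^J(\Gamma)^*$, it is Lipschitz with constant $C\|\tau\|_G$. By (20) in Appendix C, $\nu_z(\omega)$ is also continuous.

Let $\mu_z$ be the measure in the representation (6) of $\nu_z$, so that $\mu_z(\Gamma)=\nu_z(\omega)$. By (19) and $G(D_z)=0$, we have $D_z=\omega R_z$, where $R_z=D_z[Y,\cdot]$ is nonpositive and vanishes on $\mathcal S(\mu_z)$.

Let $\tau_\theta$ be the functional $\phi\mapsto\phi[Y,\theta]$, and set $z_\theta=K\tau_\theta-\omega\cdot(\gamma-\theta)^2$. Then (19) shows that $\nu_{z_\theta}=\tau_\theta$ and $R_{z_\theta}=-(\gamma-\theta)^2$. Choose an open ball $\mathcal U$ around $z_{\theta_0}$ on which
$$\nu_z(\omega)\ge\tfrac34,\qquad R_z''\le-1,\qquad D_z^{(r+2)}\le-1,\qquad R_z(0)<0,\qquad R_z(1)<0 .$$
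For $z\in\mathcal U$, the function $R_z$ has a unique zero $\theta_z$, which is interior. Moreover $R_z\le-\frac12(\gamma-\theta_z)^2$ and $|\theta_z-\theta_0|\le|R_z'(\theta_0)|$.

**Step 2: a Gaussian lower bound.** Let $Z$ be the centered Gaussian function with the covariance of $S$. It is smooth by (A) and Sobolev embedding. If a functional $\tau$ annihilates $K\tau$, then $\tau(S)=0$ almost surely, so $\tau$ is a multiple of $G$ by (B). By Hahn–Banach, the functions $K\tau$ are dense in $\mathbb B$. Hence $Z$ has full support in $\mathbb B$.

Choose $\theta_-<\theta_0<\theta_+$ with $z_{\theta_\pm}\in\mathcal U$, and choose $K\tau$ close to $z_{\theta_+}-z_{\theta_-}$. For all $z$ in a neighborhood $\mathcal O$ of $z_{\theta_-}$, the segment $\{z+bK\tau:0\le b\le1\}$ lies in $\mathcal U$. Along it, $R'(\theta_0)$ is uniformly Lipschitz in $b$ and changes sign.

Put $\mathcal A_\rho=\{z\in\mathcal U:|\theta_z-\theta_0|\le\rho\}$ for $\rho\le1$. Then
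$$\int_0^1\mathbb P(Z+bK\tau\in\mathcal A_\rho)\,db\ge c\rho\,\mathbb P(Z\in\mathcal O).$$
The Cameron–Martin density $\exp(b\tau(z)-b^2\|\tau\|_G^2/2)$ is bounded on $\mathcal U$. So $\mathbb P(Z\in\mathcal A_\rho)\ge c\rho$.

**Step 3: coupling.** We use Yurinskii's coupling [14, Ch. 10]. Let $\xi_i\in\mathbb R^m$ be independent and centered, and put $B=m\epsilon^{-3}\sum_i\mathbb E|\xi_i|^3$. Then $\sum_i\xi_i$ can be coupled to within $3\epsilon$ of a Gaussian vector with the same covariance, except with probability $CB(1+|\log B|/m)$.

Apply this to the derivatives of $Z_n$ of order at most $J$, on a grid whose mesh is a small negative power of $n$. Between grid points, use the bounded expected $C^{J+1}$ norms of $Z_n$ and $Z$. We obtain a coupling with
$$\mathbb P(\|Z_n-Z\|_J>n^{-c})\le Cn^{-c}.$$
For small $\rho$, we now work on the event that $E_n$ holds, $Z\in\mathcal A_\rho$ and $\|Z_n-Z\|_J\le n^{-c}$. Its probability is at least $c\rho-Cn^{-c}$, and $L\le C$ on it.

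**Step 4: the estimator.** We first approximate $\nu_Z$ by some $\nu_H$. Put $\beta=n^{-1/(8r)}$, and move the single atom of $\mu_Z$ by $O(\beta)$ to a point $\theta'$ at distance at least $\beta$ from $\mathcal S(G)$. The resulting functional is a combination of values and first derivatives at the true atoms, and of the value at $\theta'$. Its coefficients are $O(\beta^{-r})$, the last one is positive, and it annihilates constants.

Perturb the weights and atoms of $G$ by the corresponding amounts of order $\beta^{-r}n^{-1/2}$, and add an atom at $\theta'$. This gives a probability measure $H$ such that $\nu_H-\nu_Z$ has norm $O(\beta+\beta^{-2r}n^{-1/2})$ in $C^J(\Gamma)^*$.

Let $\widehat G_n$ be any NPMLE, so that $(\nu_H-\widehat\nu)(D_n)\le0$. Add (19) with $z=Z$ and $\nu=\widehat\nu$, and use (8). After decreasing $c$, we get
$$\|\widehat\nu-\nu_Z\|_G+\|D_n-D_Z\|_J\le Cn^{-c}.$$
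Every support point of $\widehat G_n$ maximizes $D_n$, and $D_Z\le-\frac12\omega\cdot(\gamma-\theta_Z)^2$. So every support point lies within $n^{-c'}$ of $\mathcal S(G)\cup\{\theta_Z\}$, and in particular is interior.

Each support point is thus a double zero of $D_n-\max D_n$. Since $D_n^{(r+2)}<0$, Rolle's theorem allows at most $k_*+1$ of them. Consequently, on our event, every maximizer in (1) with $k>k_*$ is an NPMLE.

By (20), $\widehat\nu(\omega)\ge1/2$ for large $n$. Let $d=\operatorname{dist}(\cdot,\mathcal S(G))$. For $\rho\ge n^{-c'}$ we have $d\le2\rho$ on $\mathcal S(\widehat G_n)$, and so
$$\tfrac12\le\sqrt n\,\widehat G_n(\omega)\le C\sqrt n\,\widehat G_n(d^2)\le C\rho\sqrt n\,W_1(\widehat G_n,G).$$
Taking $\rho$ to be a small multiple of $1/u$ proves the tail bound. Integrating it gives the lower bound on the risk.

For the upper bound, $W_1(\widehat G_n,G)$ is at most the sum of the $\mathsf{POT}_1$ errors on the Voronoi cells of $G$. Theorem 1 applies to each of them with $t=1$. ∎

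## Appendix C. Proof of the Density Estimation Rate

*Proof of Proposition 1.* If $\nu(1)=0$, then $\|\nu\|_G$ is at least the $L^1$ norm of $x\mapsto\nu(f(x\mid\cdot))$. Weak-$*$ compactness, Fatou's lemma and (B) therefore show that, for any sequence $G_i$,
$$\nu_i(1)=0,\quad\sup_i\|\nu_i\|_*<\infty,\quad\|\nu_i\|_{G_i}\to0\quad\Longrightarrow\quad\nu_i(\phi)\to0\ \text{ for all }\phi\in C^r(\Gamma). \tag{20}$$
In (6) we have $a_j=\nu(\omega_{(y_0,\dots,y_{j-1})})$ and $\mu(\Gamma)=\nu(\omega_{Y_G})$. Hence $\|\nu\|_*\le C\max_{j\le r}|\nu(\gamma^j)|$ on $\mathcal C_G$, uniformly in $G$. A sequence $\nu_i\in\mathcal C_{G_i}$ with $\|\nu_i\|_*=1$ and $\|\nu_i\|_{G_i}\to0$ would contradict (20). ∎

*Proof of Proposition 2.* In either regime, $A$ can be chosen so that
$$\sum_{j\le J}\frac{\Lambda_{j,2}+(j+1)\Lambda_{j+1,2}}{A^j\sigma_j}\le C .$$
This gives $\mathbb E\|S\|_J^2\le C$. Together with $\|\phi\|_\infty\le\|\phi\|_{L^1}+\|\phi'\|_{L^1}$, it also gives $\mathbb E\|n^{-1/2}\sum_{i\le m}S_i\|_J\le C$. Since $J\log J=o(\log n)$, each fixed $L^p$ norm of $\|S\|_{C^{J+1}}$ is $n^{o(1)}$, uniformly in $G$.

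The Fuk–Nagaev inequality of [4] applies to independent centered elements $\xi_i$ of a separable Banach space. For $p>2$ it gives
$$\mathbb P\Big(\big\|\textstyle\sum\xi_i\big\|\ge2\,\mathbb E\big\|\sum\xi_i\big\|+u\Big)\le\exp\Big(-\dfrac{u^2}{3\sum\mathbb E\|\xi_i\|^2}\Big)+C_p\,u^{-p}\sum\mathbb E\|\xi_i\|^p .$$
Taking $p=6$ proves (7).

Let $\widehat K\nu=n^{-1}\sum_i\nu(S_i)S_i$. For small $n$ take $E_n=\varnothing$. For large $n$, let $E_n$ be the event that
$$L\le\log n,\qquad\max_i\|S_i\|_J\le n^{1/50},\qquad\sup_{\|\nu\|_*\le1}\|(\widehat K-K)\nu\|_J\le n^{-2/5}.$$
The first two conditions fail with probability at most $C/n$, by (7) and Markov's inequality.

For the third, apply Rosenthal's inequality pointwise to the mixed derivatives of $n^{-1}\sum_iS_i(\gamma)S_i(\gamma')-\mathbb E\,S(\gamma)S(\gamma')$. Then use the bound on $\|\phi\|_\infty$ above in each variable. Each fixed $L^p$ norm of the supremum is $n^{-1/2+o(1)}$, and Markov's inequality applies again.

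Suppose that $\|\widehat\nu\|_*>C_1L$ on $E_n$. Put $\nu=C_1L\,\widehat\nu/\|\widehat\nu\|_*$, which lies in $\mathcal C_G$. By (M1) and concavity, the likelihood of $G+n^{-1/2}\nu$ is at least that of $G$. For large $n$ we have $|n^{-1/2}\nu(S_i)|\le1/2$. Using $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$, and then Proposition 1, we get
$$0\le\nu(Z_n)-\tfrac14\nu(\widehat K\nu)\le CL\|\nu\|_*-c\|\nu\|_*^2 .$$
This is false when $C_1$ is large, which proves the first bound in (8).

Finally, with $y_i=n^{-1/2}\widehat\nu(S_i)$,
$$D_n=\frac1{\sqrt n}\sum_i\frac{S_i}{1+y_i}=Z_n-\widehat K\widehat\nu+\frac1{\sqrt n}\sum_i\frac{y_i^2}{1+y_i}\,S_i .$$
The last term has norm at most $CL^2n^{-1/2+3/50}$. Also $\|(\widehat K-K)\widehat\nu\|_J\le CLn^{-2/5}$. This proves the second bound in (8). ∎

## Appendix D. Auxiliary Results

*Proof of Lemma 2.* Esseen's inequality [5], with a product smoothing kernel, bounds the probability by
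$$(C\epsilon)^q\int_{|v|_\infty\le1/\epsilon}|\varphi(v/\sqrt n)|^m\,dv,$$
where $\varphi$ is the characteristic function of $\xi_1$. Symmetrization gives
$$|\varphi(v)|^2\le1-\lambda^2|v|^2+\tfrac43B^3|v|^3\le e^{-\lambda^2|v|^2/2}\qquad\text{for }|v|\le\frac{3\lambda^2}{8B^3}.$$
The integrand is therefore at most $e^{-\lambda^2|v|^2/12}$, which proves the first assertion.

The value of $B$ follows from the moment bounds in Appendix C. For the covariance, take a unit vector $v\in\mathbb R^q$ and set
$$\tau(\phi)=\sum_{j=1}^qv_j\,\phi[y_0,\dots,y_j]/\sigma_j.$$
We need $\|\tau\|_G\ge C^{-q}$. Note that $\tau(1)=0$ and $\tau(\omega_{(y_0,\dots,y_{j-1})})=v_j/\sigma_j$.

In Regime I, the $L^1$ norm of $x\mapsto\tau(f(x\mid\cdot))$ is positive by (B). It is continuous in $(v,y_0,\dots,y_q)$, so it is bounded below by compactness.

In Regime II, (C) provides an unbiased estimator $g$ of $\omega_{(y_0,\dots,y_{j-1})}(\gamma)$ with $\|g\|_{L^2(\mathbb P_G)}\le C^j/\sigma_j$. Then
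$$|v_j|/\sigma_j=|\mathbb E[g(X)\,\tau(S)]|\le\|\tau\|_G\,C^j/\sigma_j .$$
Taking $j$ with $|v_j|\ge q^{-1/2}$ finishes the proof. ∎

*Verification of Example 1.* The assumptions are invariant under affine changes of parameter. For the logistic and Student densities $f_0$, the ratios $|f_0^{(j)}(x-\gamma)|/f_0(x-\gamma')$ are bounded over $x$ and $\gamma,\gamma'\in\Gamma$. This gives (A).

Every location family satisfying (A) also satisfies (B). Indeed, if $\nu(f_0(x-\cdot))=0$ for almost every $x$, Fourier transformation gives $\nu(e^{iu\,\cdot})=0$ for all small $u$. So $\nu$ annihilates polynomials, which are dense in $C^m(\Gamma)$.

Now let $\gamma$ be complex and within $R\ge1$ of $\Gamma$. The ratio $|f(x\mid\gamma)|/p_G(x)$ is at most $e^{CR^2+CR|x|}$ in the Gaussian case, and at most $e^{CR}(CR)^x$ in the Poisson case. Both bounds have $L^2(\mathbb P_G)$ norm at most $e^{CR^2}$. For $R=1$, each of their moments is bounded uniformly in $G$. Cauchy's estimate with $R=\sqrt j$ and with $R=1$ gives the two bounds on $\Lambda_{j,p}$ in (C).

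Define $g_j$ by letting $\sum_jg_j(x)u^j/j!$ equal $e^{ux-u^2/2}$ in the Gaussian case and $(1+u)^x$ in the Poisson case. Both generating functions have mean $e^{u\gamma}$, and have $L^2$ norm at most $e^{CR^2}$ on $|u|=R$. Cauchy's estimate with $R=\sqrt j$ gives the remaining part of (C). Finally, $\nu(\gamma^j)$ is the integral of $g_j(x)\,\nu(f(x\mid\cdot))$ over $x$, so (B) holds for both families. ∎
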